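\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Loss}{\operatorname{Loss}}

\title{A short proof of the convergence of physics-informed neural networks for the most probable transition pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most probable transition pathway of a stochastic system solves an Euler--Lagrange equation and can be computed by physics-informed neural networks (PINNs). The convergence theorem of Chen, Duan, Hu and Li states that, for $m$ random training points, minimizers of an $\alpha$-H\"older regularized loss have expected loss $\mathcal O(m^{-\alpha})$ with high probability. The known proof passes through a covering lemma and the Voronoi cells of the training points. In this paper, the theorem is derived from one Riemann sum on a fixed partition, with the same hypotheses, rate and probability. The accompanying bound of the expected loss by the empirical loss is obtained with its original constants, after a correction of its regularization term that we show to be necessary. The same argument gives a faster almost sure rate, assuming only that the sampling density is bounded below.
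\end{abstract}

\noindent\textbf{Keywords:} physics-informed neural networks; most probable transition pathway; Euler--Lagrange equation; H\"older regularization; Riemann sum

\section{Introduction}

Noise can carry a dynamical system from one metastable state to another. The Onsager--Machlup theory \cite{DB} and the Freidlin--Wentzell theory \cite{FW} measure the likelihood of each route by an action functional. Its minimizer, the most probable transition pathway, solves a two-point boundary value problem. A physics-informed neural network (PINN) \cite{RPK} approximates this solution by making the residual of the equation small at finitely many random times. One then has to show that the residual is also small in mean square over the whole time interval.

Several authors have studied this question. Shin, Darbon and Karniadakis \cite{SDK} answered it for linear elliptic and parabolic equations by adding a H\"older seminorm to the loss. Chen, Duan, Hu and Li \cite{CDHL} adapted that analysis to the nonlinear Euler--Lagrange equation. Wu et al.\ \cite{WZTL} extended it to interface problems, and Arakelyan and Barkhudaryan \cite{AB} to fully nonlinear equations. Under other hypotheses, De Ryck and Mishra \cite{DM} used covering numbers and concentration inequalities, Doum\`eche et al.\ \cite{DBB} used empirical processes, and Mukherjee et al.\ \cite{MFDL} used compactness.

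The simplest proof we know of the results in \cite{CDHL} is the one that originates in \cite{SDK}, and it involves two partitions. A fixed partition enters a covering lemma \cite[Lemma B.2]{SDK}, which says that every point is likely to be near a training point. A second, random partition into Voronoi cells is then constructed. The masses of these cells are estimated by enclosing them in balls, and the loss is integrated over them.

In this paper, we use only the fixed partition. We keep one training point from each of its cells and discard the others, which is allowed because the empirical loss is a sum of nonnegative terms. The points kept form a Riemann sum whose weights are known in advance. The covering radius, the Voronoi cells and the estimate of their masses therefore all disappear. Since the weights can now be chosen, the convergence rate also no longer requires an upper bound on the sampling density. The proofs use no result from the works above.

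We prove the convergence theorem \cite[Theorem 3.3]{CDHL} exactly as stated there. (The appendix of that paper calls it Theorem 3.2.) The inequality behind it, \cite[Theorem 3.1]{CDHL}, is false as printed, because it controls a quadratic quantity by a seminorm $R(h)$ to the first power. We give a counterexample, and we prove the inequality with $\lambda_rR(h)^2$ in place of $R(h)$, where $\lambda_r$ is the weight of the residual. All its constants are unchanged.

The individual ingredients are classical. Taking one point from each cell of a partition is a standard device for Marcinkiewicz--Zygmund inequalities; see Mhaskar, Narcowich and Ward \cite{MNW} and, for random points, Filbir et al.\ \cite{FHJU}. The union bound for empty cells is the coupon collector estimate \cite{KU}, which also underlies the covering lemma of \cite{SDK}. The final comparison of a minimizer with a reference network is taken from \cite{SDK,CDHL}. Our contribution is to show that these steps alone suffice, with no loss in the constants or the probability.

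Section 2 fixes the equation and the loss functions, and Section 3 states the assumptions and theorems. Section 4 contains two examples, including the counterexample, and Section 5 concludes. All proofs are in Appendix A.

\section{Mathematical setup}

\subsection{The Euler--Lagrange equation}

Let $X$ solve $dX=f(X)\,dt+\varepsilon\sigma\,dW$ in $\mathbb R^d$, with $\sigma\sigma^T$ invertible. The Freidlin--Wentzell action of a path $z$ is
\[
\frac12\int_0^T(\dot z-f(z))^T(\sigma\sigma^T)^{-1}(\dot z-f(z))\,dt .
\]
The Onsager--Machlup action is $\varepsilon^{-2}$ times this quantity plus $\frac12\int_0^T\nabla\cdot f(z)\,dt$. In either case, the Euler--Lagrange equation for a transition from $x_0$ to $x_T$ has the form
\begin{equation}\label{EL}
\ddot z=g(z,\dot z),\qquad z(0)=x_0,\quad z(T)=x_T .
\end{equation}
As in the theorems of \cite{CDHL}, we assume throughout that $g$ is Lipschitz:
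\begin{equation}\label{Lip}
\|g(z,v)-g(z',v')\|\le C_L\bigl(\|z-z'\|+\|v-v'\|\bigr),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. No other property of \eqref{EL} will be used.

\subsection{Neural networks and loss functions}

Put $U=(0,T)$ and fix $\alpha\in(0,1]$. Define
\[
[u]_\alpha=\sup_{s,t\in U,\ s\ne t}\frac{\|u(t)-u(s)\|}{|t-s|^\alpha},
\qquad
R(h)=[h]_\alpha+[\dot h]_\alpha+[\ddot h]_\alpha .
\]
Let $C^{2,\alpha}(\overline U)$ be the space of $C^2$ maps $h:[0,T]\to\mathbb R^d$ with $R(h)<\infty$. It contains every neural network with a smooth activation function. The residual of $h$ is $r_h=\ddot h-g(h,\dot h)$. By \eqref{Lip},
\begin{equation}\label{res}
[r_h]_\alpha\le[\ddot h]_\alpha+C_L\bigl([h]_\alpha+[\dot h]_\alpha\bigr)\le (C_L^2+1)^{1/2}R(h).
\end{equation}

The training points $t_1,\dots,t_m$ are drawn independently from a probability distribution $\mu$ on $U$. For weights $\lambda_r,\lambda_b>0$, the expected and empirical PINN losses are
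\begin{align}
\Loss(h)&=\lambda_r\int_U\|r_h\|^2\,d\mu+\frac{\lambda_b}{2}\bigl(\|h(0)-x_0\|^2+\|h(T)-x_T\|^2\bigr),\\
\Loss_m(h)&=\frac{\lambda_r}{m}\sum_{j=1}^m\|r_h(t_j)\|^2+\frac{\lambda_b}{2}\bigl(\|h(0)-x_0\|^2+\|h(T)-x_T\|^2\bigr).
\end{align}

\section{Methodology}

\subsection{Convergence for the forward problem}

We begin with the sampling hypothesis of \cite{CDHL}.

\begin{Assu}\label{A1}
The distribution $\mu$ has a density $\rho$, and there are constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item $\rho_0:=\inf_U\rho>0$.
\item For each $\delta\in(0,1/c]$, the set $U$ has a measurable partition $\{U_k^\delta\}_k$ in which every cell lies in an interval of length $\delta$ with midpoint in $U$.
\item For these $\delta$, we have $\mu(U_k^\delta)\ge c\delta$ for all $k$, and $\mu([t-\delta,t+\delta]\cap U)\le C\delta$ for all $t\in U$.
\end{enumerate}
\end{Assu}

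In \cite{CDHL}, items 2 and 3 are written for all $\delta>0$. We require them only for $\delta\le1/c$, since no cell can have mass greater than one. Set
\begin{equation}\label{const}
p_m=1-\sqrt m\Bigl(1-\frac1{\sqrt m}\Bigr)^m,
\qquad
\lambda_m^R=\frac{3(C_L^2+1)}{C\,c^{2\alpha-1}}\,m^{-\alpha-\frac12}.
\end{equation}
The first theorem compares the two losses.

\begin{thm}\label{T1}
Let Assumption \ref{A1} hold and let $m\ge1$. With probability at least $p_m$, all $h\in C^{2,\alpha}(\overline U)$ simultaneously satisfy
\begin{equation}\label{main}
\Loss(h)\le\frac Cc\,m^{\frac12}\Bigl(\Loss_m(h)+\lambda_m^R\,\lambda_rR(h)^2\Bigr).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{P1}.
\end{proof}

\begin{rem}
(i) The inequality printed in \cite[Theorem 3.1]{CDHL} has $R(h)$ where \eqref{main} has $\lambda_rR(h)^2$. It follows from \eqref{main} when $\lambda_rR(h)\le1$, and Section \ref{counter} shows that it fails in general. The square and the factor $\lambda_r$ are both present in the corresponding bound for partial differential equations \cite[Theorem 2]{AB}.

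(ii) The correction does not affect the training objective. We keep the H\"older regularized loss of \cite{CDHL}, with $R$ to the first power:
\begin{equation}\label{reg}
\Loss_m(h)+\lambda_m^RR(h).
\end{equation}
\end{rem}

The second hypothesis of \cite{CDHL} concerns the networks.

\begin{Assu}\label{A2}
For each $m$, we are given a class of neural networks $\mathcal H_m$ and an element $z_m^*\in\mathcal H_m$ such that
\begin{enumerate}
\item $\mathcal H_m\subset C^{2,\alpha}(\overline U)$;
\item $\Loss_m(z_m^*)=\mathcal O(m^{-\alpha-\frac12})$;
\item $\sup_mR(z_m^*)<\infty$.
\end{enumerate}
\end{Assu}

Since $\lambda_m^R$ is a constant multiple of $m^{-\alpha-\frac12}$, items 2 and 3 provide a number $B$, independent of $m$, with
\begin{equation}\label{B}
\Loss_m(z_m^*)+\lambda_m^RR(z_m^*)\le B\lambda_m^R .
\end{equation}
We can now state the convergence theorem, with an explicit constant.

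\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $h_m$ minimize \eqref{reg} over $\mathcal H_m$. With probability at least $p_m$,
\[
\Loss(h_m)\le\frac{3(C_L^2+1)}{c^{2\alpha}}\,(B+\lambda_rB^2)\,m^{-\alpha}=\mathcal O(m^{-\alpha}).
\]
\end{thm}
\begin{proof}
See Appendix \ref{P2}.
\end{proof}

\subsection{Convergence under a lower bound on the density}

Our argument applies to any fixed partition. Cells of equal mass give the following extension, which is not needed for the two theorems above.

\begin{thm}\label{T3}
Assume only item 1 of Assumption \ref{A1}, together with Assumption \ref{A2}. Take $\lambda_m^R=\kappa m^{-\alpha-\frac12}$ for any fixed $\kappa>0$, and let $h_m$ minimize \eqref{reg} over $\mathcal H_m$. Then $\Loss(h_m)=\mathcal O(m^{-\alpha})$ with probability at least $p_m$. Moreover, almost surely, as $m\to\infty$,
\begin{equation}\label{fast}
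\Loss(h_m)=\mathcal O\Bigl(m^{-\alpha-\frac12}\log m+\Bigl(\frac{\log m}{m}\Bigr)^{2\alpha}\Bigr)=o(m^{-\alpha}).
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{P3}.
\end{proof}

\section{Examples}

\subsection{Uniform training points}

The uniform distribution on $U$ satisfies Assumption \ref{A1} with $c=1/(2T)$ and $C=2/T$. Indeed, for $\delta\le2T$, divide $U$ into $\lceil T/\delta\rceil\le2T/\delta$ equal intervals. Each has length at most $\delta$ and mass at least $\delta/(2T)$, and the bound involving $C$ is immediate. The leading factor in \eqref{main} is then $4\sqrt m$.

\subsection{A network with one neuron}\label{counter}

We show that the correction in Theorem \ref{T1} is needed for every $m\ge1$ and every $\alpha$. Take $d=T=1$, $g=0$, $x_0=x_T=0$ and $\lambda_r=\lambda_b=\Lambda$, and let $\mu$ be uniform. Consider the network $h=A\varphi$, where $\varphi(t)=\tanh(wt)$ and $A,w>0$.

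Let $E$ be the event that no training point lies in $(0,\frac1{2m})$. Then
\[
\mathbb P(E)=\Bigl(1-\frac1{2m}\Bigr)^m\ge\frac12>\frac1e\ge\sqrt m\,e^{-\sqrt m}\ge1-p_m ,
\]
so $E$ meets every event of probability at least $p_m$. Since $|\tanh''u|\le8e^{-2u}$ for $u\ge0$, on $E$ we have
\[
\Loss_m(h)\le\Lambda A^2\Bigl(64w^4e^{-2w/m}+\frac12\Bigr),
\qquad\text{whereas}\qquad
\Loss(h)\ge\Lambda A^2w^3\int_0^w(\tanh''u)^2\,du .
\]
We can therefore fix a large $w$, depending only on $m$, such that
\[
\Loss(h)-4\sqrt m\,\Loss_m(h)\ge\Lambda A^2\quad\text{on }E,\qquad\text{for all }\Lambda,A>0 .
\]
Suppose that, for each fixed $h$ and $\Lambda$, inequality \eqref{main} held with probability at least $p_m$ with $\lambda_r^pR(h)^q$ in place of $\lambda_rR(h)^2$. It would follow that
\[
\Lambda A^2\le4\sqrt m\,\lambda_m^R\,R(\varphi)^q\,\Lambda^pA^q\qquad\text{for all }\Lambda,A>0,
\]
which forces $p=1$ and $q=2$. In particular, the printed case $p=0$, $q=1$ fails for $\Lambda=1$ and large $A$.

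\section{Conclusion}

We have proved the convergence theorem for the PINN approximation of the most probable transition pathway by keeping one training point in each cell of a fixed partition. This replaces the covering lemma and the Voronoi construction by a single Riemann sum. It also identifies the correct form of the bound on the expected loss. Choosing cells of equal mass removes two of the three sampling conditions, and choosing more cells improves the almost sure rate. As in \cite{CDHL}, these results concern the loss; convergence of the paths themselves would also require a stability estimate for \eqref{EL}.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

\begin{lem}\label{L}
Fix a measurable partition $\{U_k\}$ of $U$ whose cells have diameter at most $\delta$ and satisfy $1/m\le a\le\mu(U_k)\le b$. With probability at least $1-a^{-1}(1-a)^m$, all $h\in C^{2,\alpha}(\overline U)$ satisfy
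\[
\Loss(h)\le2bm\,\Loss_m(h)+2(C_L^2+1)\,\delta^{2\alpha}\lambda_rR(h)^2 .
\]
\end{lem}

\begin{proof}
There are at most $1/a$ cells, and each one misses all the training points with probability at most $(1-a)^m$. So, with the stated probability, we can choose a training point $s_k$ in every cell $U_k$. For any $h$ and any $t\in U_k$,
\[
\|r_h(t)\|^2\le\bigl(\|r_h(s_k)\|+\delta^\alpha[r_h]_\alpha\bigr)^2\le2\|r_h(s_k)\|^2+2\delta^{2\alpha}[r_h]_\alpha^2 .
\]
Integrate over $U_k$ and sum over $k$. As the $s_k$ are distinct training points,
\[
\int_U\|r_h\|^2d\mu
\le2\sum_k\mu(U_k)\|r_h(s_k)\|^2+2\delta^{2\alpha}[r_h]_\alpha^2
\le2b\sum_{j=1}^m\|r_h(t_j)\|^2+2\delta^{2\alpha}[r_h]_\alpha^2 .
\]
Multiply by $\lambda_r$ and use \eqref{res}. The lemma follows, because the two losses have the same boundary term and $2bm\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take the partition of Assumption \ref{A1} with $\delta=c^{-1}m^{-1/2}$. Each cell has mass at least $a=c\delta=m^{-1/2}$. It lies within distance $\delta/2$ of a point of $U$, so its mass is at most $b=C\delta/2$. With these values,
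\[
1-a^{-1}(1-a)^m=p_m,\qquad
2bm=\frac Cc\,m^{\frac12},\qquad
3(C_L^2+1)\,\delta^{2\alpha}=\frac Cc\,m^{\frac12}\lambda_m^R ,
\]
and Lemma \ref{L} gives \eqref{main}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}

By minimality and \eqref{B}, we have $\Loss_m(h_m)+\lambda_m^RR(h_m)\le B\lambda_m^R$. Both terms are nonnegative, so
\begin{equation}\label{min}
\Loss_m(h_m)\le B\lambda_m^R,\qquad R(h_m)\le B .
\end{equation}
Theorem \ref{T1} holds for all $h$ at once, so it applies to the random function $h_m$. Thus, with probability at least $p_m$,
\[
\Loss(h_m)\le\frac Cc\,m^{\frac12}\lambda_m^R\,(B+\lambda_rB^2)=\frac{3(C_L^2+1)}{c^{2\alpha}}\,(B+\lambda_rB^2)\,m^{-\alpha},
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}

Let $n$ be an integer with $1\le n\le m$. Since $\mu$ has a density, we can divide $U$ into $n$ intervals of mass $1/n$. Each has length at most $1/(\rho_0n)$. The bounds \eqref{B} and \eqref{min} hold for the present $\lambda_m^R$, with $B$ depending on $\kappa$. By Lemma \ref{L} with $a=b=1/n$, outside an event of probability at most $n(1-1/n)^m$,
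\begin{equation}\label{general}
\Loss(h_m)\le2\kappa B\,\frac{m^{\frac12-\alpha}}{n}+\frac{2(C_L^2+1)\lambda_rB^2}{(\rho_0n)^{2\alpha}} .
\end{equation}

First take $n=\lfloor\sqrt m\rfloor\ge\sqrt m/2$. The right side of \eqref{general} is $\mathcal O(m^{-\alpha})$. The function $x\mapsto x(1-1/x)^m$ is increasing on $[1,\infty)$, so the exceptional probability is at most $1-p_m$.

Next, for $m\ge5$, take $n=\lfloor m/(3\log m)\rfloor\ge1$. The right side of \eqref{general} now has the order stated in \eqref{fast}, and the exceptional probability is at most $me^{-m/n}\le m^{-2}$. By the Borel--Cantelli lemma, almost surely \eqref{general} holds for all large $m$. \qed

\end{document}
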